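# On the shape-from-moments problem and faster recovery of oscillating convex boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, in Hausdorff distance, of a planar convex set from geometric moments observed in Gaussian noise of level $\sigma$. Put $\Lambda=\ln(1/\sigma)$. We show that the minimax rate over a Hölder ball of boundaries of smoothness $s>2$ depends on the centre of the ball. If the centre is a circle, no estimator converges faster than $\Lambda^{-s}$. Yet for every $\epsilon>0$ this ball contains a smaller one on which the rate $\Lambda^{-2s+\epsilon}$ is attained. No ball admits a rate faster than $\Lambda^{-2s}$. The exponent also doubles for almost every Gaussian boundary with Fourier coefficients of size $\exp(-n^a)$, $0<a<1/2$. There the logarithm of the optimal error has exact order $-\Lambda^{2a}$, whereas the worst-case error is at least $\exp(-C\Lambda^a)$. A single minimum-distance estimator attains all the upper bounds.

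*Mathematics Subject Classification:* 62C20, 62G20, 44A60, 32U35

*Key words or phrases:* Shape – Moments – Support function – Minimax estimation – Extremal function – Padé approximation

## 1. Introduction

This paper concerns the accuracy with which a convex subset $G$ of the unit disc can be recovered from the observations

$$y_{k,l}=\mu_{k,l}(G)+\sigma\varepsilon_{k,l},\qquad \mu_{k,l}(G)=\iint_G x_1^kx_2^l\,dx_1dx_2,\qquad k,l=0,1,\dots \tag{1}$$

Here the $\varepsilon_{k,l}$ are independent standard Gaussian variables. Throughout, $\Lambda=\ln(1/\sigma)$.

Goldenshluger and Spokoiny (2004) estimated the support function of $G$ in this model. For boundaries of positive curvature, their bound on the pointwise root mean squared error is of order $(\ln\Lambda/\Lambda)^{1/3}$. They attribute the slow rate to the non-orthogonality of the monomials, a difficulty familiar from the linear moment problem [Talenti (1987)]. Kousholt and Schulte (2021) proved that planar convex bodies in a fixed square which share their moments with $k,l\le N$ have a symmetric difference of area $O(1/N)$. Much better stability holds at special shapes: Putinar (2020) obtained Hölder estimates at sets defined by one polynomial inequality. For each degree, however, these sets form a finite-dimensional family.

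Our goal is to find how far the accuracy can be improved on full nonparametric classes. Only moments of order $N\lesssim\Lambda$ rise above the noise in (1), and there are about $N^2/2$ of them. On a circle, polynomials of degree $N$ restrict to trigonometric polynomials of degree $N$. Near a circle the data are therefore highly redundant, and they miss boundary oscillations of frequency above $N$. We show that near suitable other curves the same data resolve frequencies up to nearly $N^2$.

The main results are as follows.

* **Hölder balls of smoothness $s>2$.** The minimax error is at least $c\Lambda^{-2s}$ on every ball, and at least $c\Lambda^{-s}$ on balls centred at a circle. Inside each of the latter we construct a ball on which the error is $O(\Lambda^{-2s+\epsilon})$. So the supremum of the attainable exponents is exactly $2s$.
* **Random boundaries.** Let the Fourier coefficients be independent Gaussian variables of size $\exp(-n^a)$, $0<a<1/2$. Almost every such convex set is recovered with error $\exp(-c\Lambda^{2a})$, where $c>0$ depends on the set. The power $2a$ cannot be increased. In the worst case over coefficients of this size, the power is at most $a$.

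These effects are nonlinear. In a linear inverse problem with additive noise, translating the parameter set does not change the minimax risk.

The upper bounds rest on estimates for the plurisubharmonic extremal function of a thin neighbourhood of the boundary in $\mathbb C^2$. The closest work we know in that direction concerns pluripolarity. Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar, while Coman, Levenberg and Poletsky (2005) showed that graphs of Gevrey order less than two are pluripolar. Our random curves have Gevrey order $1/a>2$. We need a lower bound for the extremal function along the whole curve, and for random curves we derive it from Padé approximants.

Section 2 treats Hölder balls, Section 3 random shapes, and Section 4 exact moments. The proofs are in Section 5.

## 2. Reconstruction over Hölder balls

Fix $h\in(0,1/2)$. Let $\mathcal K$ be the class of compact convex sets lying between the discs of radii $h$ and $1-h$ centred at the origin. We identify $G\in\mathcal K$ with its radial function $f=f_G$. These functions are uniformly Lipschitz. The loss is the Hausdorff distance $d$, which equals the maximal error in the support function. It satisfies

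$$d(G,K)\le\|f_G-f_K\|_\infty\le d(G,K)/h,\qquad G,K\in\mathcal K. \tag{2}$$

Put $\|\mu\|_*=\sup_{k,l}2^{-k-l}|\mu_{k,l}|$, and let $\hat G$ be a measurable minimizer of $\|y-\mu(K)\|_*$ over the compact class $\mathcal K$. This estimator uses neither $\sigma$ nor any information about smoothness. Its risk is controlled by the local modulus

$$\omega(G,\sigma)=\sup\{d(G,K):K\in\mathcal K,\ \|\mu(G)-\mu(K)\|_*\le\sigma\}.$$

Indeed, $\|\mu(\hat G)-\mu(G)\|_*\le2\sigma\|\varepsilon\|_*$ and $\mathbb E\|\varepsilon\|_*^2<\infty$, so Chebyshev's inequality gives

$$\mathbb E_G\,d^2(\hat G,G)\le\omega^2(G,\sqrt\sigma)+C\sigma. \tag{3}$$

Let $E_m(u)$ be the error of best uniform approximation of a periodic function $u$ by trigonometric polynomials of degree at most $m$. Define

$$\|u\|_s=\|u\|_\infty+\sup_{m\ge1}m^sE_m(u),\qquad \mathcal B_s(f_0,\eta)=\{f_0+u:\|u\|_s\le\eta\}.$$

This is the Hölder–Zygmund norm, equivalent to the usual Hölder norm for non-integer $s$. We call a ball with $\eta>0$ *admissible* if it is contained in $\mathcal K$. For $s>2$, all small balls centred at the constant $1/2$ are admissible. The minimax risk of a class $\mathcal B$ is

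$$\mathcal R_\sigma(\mathcal B)=\inf_{\tilde G}\sup_{G\in\mathcal B}\{\mathbb E_G\,d^2(\tilde G,G)\}^{1/2}.$$

**Theorem 1.** *Let $s>2$ and let $\mathcal B=\mathcal B_s(f_0,\eta)$ be admissible. There is $c>0$ such that, for small $\sigma$:*

*(i) $\mathcal R_\sigma(\mathcal B)\ge c\Lambda^{-2s}$;*

*(ii) if $f_0$ is a trigonometric polynomial, then $\mathcal R_\sigma(\mathcal B)\ge c\Lambda^{-s}$.*

Part (i) only counts the available moments. The main result of this section is that this count gives the right limit.

**Theorem 2.** *Let $s>2$ and $\epsilon>0$. Every admissible ball $\mathcal B_s(f_*,\eta_*)$ centred at a trigonometric polynomial contains a ball $\mathcal B=\mathcal B_s(f_0,\eta)$, with $\eta>0$ and independent of $\sigma$, such that for small $\sigma$*

$$\sup_{G\in\mathcal B}\omega(G,\sigma)\le\Lambda^{-2s+\epsilon},\qquad \sup_{G\in\mathcal B}\{\mathbb E_G\,d^2(\hat G,G)\}^{1/2}\le C\Lambda^{-2s+\epsilon}.$$

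The ball is explicit. For $\delta=\min(1,\eta_*/4)$ and a large integer $R$, we take

$$f_0(\theta)=f_*(\theta)+\delta\sum_{k\ge1}R^{-sk}\cos(R^k\theta),\qquad \eta=\tfrac12\delta R^{-2s}e^{-\sqrt R}. \tag{4}$$

Informally, a polynomial that oscillates in the radial direction oscillates much faster along a rippled boundary. Each term of the series in (4) provides such a gain, and the gains multiply across scales.

## 3. Reconstruction of random shapes

The centre (4) is specially chosen. For smoother boundaries we can show that the doubling is typical. Let

$$f(\theta)=\tfrac12+2\,\mathrm{Re}\sum_{n\ge0}e^{-n^a}\xi_ne^{in\theta}, \tag{5}$$

where the real and imaginary parts of the $\xi_n$ are independent standard Gaussian variables. The event $f\in\mathcal K$ contains a $C^2$-neighbourhood of $1/2$, so it has positive probability. Let $\Pi_a$ be the law of $f$ conditioned on this event.

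Consider first the worst case. The sets $\frac12\pm e^{-m^a}\cos m\theta$ belong to $\mathcal K$ for large $m$ and share their moments of order less than $m$. By the two-point bound in Section 5.2,

$$\mathcal R_\sigma\big(\{f\in\mathcal K:\ |\xi_n|\le1\text{ for all }n\}\big)\ge\exp(-C\Lambda^a).$$

**Theorem 3.** *Let $0<a<1/2$. For $\Pi_a$-almost every $G$ there is $c=c(G)>0$ such that, for small $\sigma$,*

$$\omega(G,\sigma)\le\exp(-c\Lambda^{2a}),\qquad \mathbb E_G\,d^2(\hat G,G)\le\exp(-c\Lambda^{2a}).$$

The power $2a$ cannot be increased on any set of positive probability, even by an estimator that knows $\Pi_a$.

**Theorem 4.** *Let $0<a<1/2$. There is $C=C(a,h)$ such that, for every family of estimators $\tilde G_\sigma$,*

$$\int\mathbb P_G\{d(\tilde G_\sigma,G)\le\exp(-C\Lambda^{2a})\}\,\Pi_a(dG)\to0\qquad\text{as }\sigma\to0.$$

## 4. Application to exact moments

Let $\mathcal U_N(G)$ be the largest value of $d(G,K)$ over all $K\in\mathcal K$ with $\mu_{k,l}(K)=\mu_{k,l}(G)$ for $k+l\le N$. Clearly

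$$\mathcal U_N(G)\le\omega(G,\pi2^{-N}). \tag{6}$$

**Theorem 5.** *(i) Let $s>2$ and let $N$ be large. The supremum of $\mathcal U_N$ is at least $cN^{-2s}$ on every admissible ball, and at least $cN^{-s}$ if the centre is a trigonometric polynomial. On the ball of Theorem 2 it is at most $CN^{-2s+\epsilon}$.*

*(ii) Let $0<a<1/2$. For $\Pi_a$-almost every $G$ and all large $N$,*

$$\exp(-CN^{2a})\le\mathcal U_N(G)\le\exp(-c(G)N^{2a}).$$

**Remarks.** 1. Projections in any $N+1$ pairwise non-parallel directions determine the moments of order at most $N$. The upper bounds of Theorem 5 therefore also hold for sets in $\mathcal K$ with the same projections in those directions.

2. The results are asymptotic. The radius in (4) is very small, and we make no claim about the cost of computing $\hat G$.

3. We do not know whether some ball attains the exponent $2s$ itself, or what the typical rate is when the coefficients in (5) decay polynomially.

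## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line, and "psh" means plurisubharmonic. Standard facts about psh functions can be found in Klimek (1991). In polar coordinates,

$$(k+l+2)\,\mu_{k,l}(G)=\int_0^{2\pi}f^{k+l+2}(\theta)\cos^k\theta\,\sin^l\theta\,d\theta. \tag{7}$$

Thus the moments of $G$ determine those of a positive measure on its boundary. Lasserre and Putinar (2015) use this Stokes-type identity for algebraic boundaries.

### 5.1. Auxiliary results

Regard $\Gamma=\partial G$ as a subset of $\mathbb B=\{z\in\mathbb C^2:|z|<6\}$. We use the complex polar coordinates

$$z=(r\cos\zeta,\ r\sin\zeta),\qquad \zeta\in\mathbb C/2\pi\mathbb Z,\qquad v=-\mathrm{Im}\,\zeta.$$

They are holomorphic coordinates on the neighbourhood $\mathcal O=\{|v|<1,\ |r|<1,\ \mathrm{Re}\,r>0\}$ of $\Gamma$.

For small $\rho>0$, let $T_\rho$ be the open $\rho$-neighbourhood of $\Gamma$ in $\mathbb C^2$, and let

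$$V=V_\rho=\sup\{\varphi\text{ psh on }\mathbb B:\ \varphi\le1,\ \ \varphi\le0\text{ on }T_\rho\}.$$

Since $T_\rho$ is open, the upper regularization of $V$ belongs to this family. Hence $V$ is psh, $0\le V\le1$, and $V=0$ on $T_\rho$.

**Lemma 1.** *(a) Let $U\Subset\mathbb B$ be open and let $\psi$ be psh near $\bar U$. If $\psi\le V$ on $\partial U$ and $\psi\le0$ on $U\cap T_\rho$, then $\psi\le V$ on $U$.*

*(b) $V(z)\ge c\,\mathrm{dist}(z,\Gamma)^2-C\rho$ on $\mathbb B$, with absolute constants.*

*Proof.* For (a), the function equal to $\max(V,\psi)$ on $U$ and to $V$ elsewhere is psh. It is at most $1$ by the maximum principle, so it belongs to the family defining $V$.

For (b), fix $z_0$ and put $x_0=\mathrm{Re}\,z_0$. The function $|\mathrm{Im}\,z|^2-|\mathrm{Re}\,z-x_0|^2+\mathrm{dist}(x_0,\Gamma)^2$ is pluriharmonic. It is at most $C\rho$ on $T_\rho$, is at most $C$ on $\mathbb B$, and equals $\mathrm{dist}(z_0,\Gamma)^2$ at $z_0$. ∎

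The next lemma turns lower bounds for $V$ into stability. Its first half is the usual $\bar\partial$ proof of the Oka–Weil theorem, with constants.

**Lemma 2.** *Let $G\in\mathcal K$, $\rho\le\rho_0(h)$, $0<\kappa\le1$ and $M\ge1$. Let $F$ be holomorphic, with $|F|\le\rho^{-M}$, on the $\rho$-neighbourhood of $S=\{V_\rho<\kappa\}$. Suppose that $|F|\le\rho$ on $\Gamma$, and that $|F|\ge1$ at the real points with $\rho/4\le|r-f(\theta)|\le\rho/2$. Then*

$$\omega(G,\sigma)\le\rho\qquad\text{whenever}\qquad \Lambda\ge3(M+5)\kappa^{-1}\ln(1/\rho).$$

*Proof.* Put $A=(M+5)\kappa^{-1}\ln(1/\rho)$. Choose a smooth cutoff $\chi$ that equals $1$ near $S$, is supported in the $\rho$-neighbourhood of $S$, and has $|\nabla\chi|\le C/\rho$.

By Hörmander (1990, Theorem 4.4.2), for every psh $\varphi$ on $\mathbb B$ and every $\bar\partial$-closed $(0,1)$-form $\alpha$, the equation $\bar\partial w=\alpha$ has a solution with $\int|w|^2e^{-\varphi}\le C\int|\alpha|^2e^{-\varphi}$, provided the right side is finite. The constant is absolute. Taking $\varphi=2AV$ and $\alpha=F\bar\partial\chi$, we get

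$$\int_{\mathbb B}|w|^2e^{-2AV}\le C\rho^{-2M-2}e^{-2A\kappa}=C\rho^8.$$

The function $P=\chi F-w$ is holomorphic on $\mathbb B$. On $T_\rho\subset S$ the function $w$ is holomorphic and $V=0$. The mean value inequality gives $|P-F|\le C\rho^2$ within distance $\rho/2$ of $\Gamma$. It also gives $|P|\le Ce^A$ on the bidisc of radius $3$.

The holomorphic function $P(z)\overline{P(\bar z)}$ equals $|P|^2$ at real points, and its Taylor coefficients are at most $Ce^{2A}3^{-k-l}$ in modulus. Put

$$I(K)=\int_0^{2\pi}|P(f_K\cos\theta,\ f_K\sin\theta)|^2f_K^2\,d\theta.$$

If $\|\mu(K)-\mu(G)\|_*\le e^{-3A}$, then (7) yields $I(K)\le I(G)+Ce^{-A}\le C\rho^2$.

Suppose that $\|f_K-f\|_\infty>\rho/2$. The areas of $K$ and $G$ differ by at most $e^{-3A}\le\rho^2$, so $|f_K-f|<\rho/4$ somewhere. By the Lipschitz property, $\rho/4\le|f_K-f|\le\rho/2$ on an interval of length $c\rho$. Hence $I(K)\ge c\rho$, which is impossible for small $\rho$. Now apply (2). ∎

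### 5.2. Proof of Theorem 1

We have $|\mu_{k,l}|\le\pi(1-h)^{k+l}$ on $\mathcal K$. Therefore, for $N=\lceil C(h)\Lambda\rceil$ and small $\sigma$,

$$\sum_{k+l>N}\mu_{k,l}^2(G)\le\sigma^4,\qquad G\in\mathcal K. \tag{8}$$

If $G$ and $K$ share their moments of order at most $N$, the Kullback–Leibler divergence between their observation laws is at most $2\sigma^2$. By the two-point bound [Tsybakov (2009, Chapter 2)], any class containing both sets has risk at least $c\,d(G,K)$. It remains to find such pairs of the form $f_0\pm u$.

(i) We use the antipodal argument from the theory of nonlinear widths [DeVore, Howard and Micchelli (1989)]. There are $n=(N+1)(N+2)/2$ moments to match. The trigonometric polynomials $u$ of degree at most $n$ with $\|u\|_\infty=\eta n^{-s}/2$ form a sphere of dimension $2n$, and they satisfy $\|u\|_s\le\eta$. By the Borsuk–Ulam theorem, $f_0+u$ and $f_0-u$ have the same $n$ moments for one such $u$. Their distance is at least $cN^{-2s}$.

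(ii) Let $f_0$ have degree $D$. Put $m=(D+1)(N+2)$ and $u=\frac12\eta m^{-s}\cos m\theta$. By (7), a difference of moments of order at most $N$ is a sum of integrals of odd powers of $u$ against trigonometric polynomials of degree less than $m$. These integrals vanish, and the distance is at least $cN^{-s}$. ∎

### 5.3. Proof of Theorem 2

Take $f_0$ and $\eta$ from (4), with $R\ge\deg f_*$ large. Since $\|f_0-f_*\|_s\le3\delta$, the new ball lies in the given one. Let $f=f_0+u$ with $\|u\|_s\le\eta$. All constants below are independent of $u$, and $C$ is also independent of $R$.

*Step 1: neighbourhoods of $\Gamma$.* Let $u_i$ be a best approximation to $u$ of degree at most $R^i$. For $i\ge1$ define

$$\delta_i=\delta R^{-si},\qquad \ell_i=R^{-i-1/2},\qquad t_i=r-f_*(\zeta)-\sum_{k\le i}\delta_k\cos(R^k\zeta)-u_i(\zeta),$$

$$\Omega_i=\{|v|<\ell_i,\ |t_i|<9\delta_{i+1}\}.$$

A trigonometric polynomial $Q$ of degree $m$ satisfies Bernstein's inequalities $|Q(\zeta)|\le e^{m|v|}\|Q\|_\infty$ and $\|Q'\|_\infty\le m\|Q\|_\infty$. Since $\|u_{i+1}-u_i\|_\infty\le2\eta R^{-si}$, the choice of $\eta$ gives

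$$|t_i-t_{i+1}-\delta_{i+1}\cos(R^{i+1}\zeta)|\le\delta_{i+2}\qquad\text{for }|v|\le\ell_i. \tag{9}$$

The same inequalities give $|\partial_\zeta t_i|\le C$ for $|v|\le\ell_i$. On $\Gamma$ we have $|t_i|\le2\delta_{i+1}$. In particular $\Omega_i\Subset\mathcal O$ for large $R$.

Fix a large $n$ and put $\rho=\delta_{n+2}$. On $T_\rho$,

$$|v|\le C\rho,\qquad |t_i|\le2\delta_{i+1}+C\rho\le3\delta_{i+1}\quad(1\le i\le n). \tag{10}$$

In the same way $T_{\delta_3}\subset\Omega_1$. By Lemma 1(b), $V_\rho\ge\kappa_1$ outside $\Omega_1$, where $\kappa_1>0$ does not depend on $n$.

*Step 2: passing to the next scale.* Let $\mathsf g$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero. It is subharmonic and Hölder continuous of order $1/2$ on $\mathbb C$, and $\mathsf g(\cos\zeta)=|v|$. By (9),

$$\big|\mathsf g(t_i/\delta_{i+1})-R^{i+1}|v|\big|\le CR^{-s/2}\le C/R\qquad\text{if }|v|\le\ell_i,\ |t_{i+1}|\le9\delta_{i+2}. \tag{11}$$

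For $1\le i<n$ consider the psh function

$$\psi_i=\max\Big\{\mathsf g\Big(\frac{t_i}{\delta_{i+1}}\Big)-\frac1{4\sqrt R},\ \ \frac1{\sqrt R}\ln\frac{|t_{i+1}|}{3\delta_{i+2}}\Big\}.$$

For large $R$ it has three properties.

* On $T_\rho$ we have $\psi_i\le0$, by (10) and (11).
* On $\bar\Omega_i$ we have $\psi_i\le3$. The first entry is at most $\ln19$. For the second, (9) gives $|t_{i+1}|\le\delta_{i+1}(10+e^{\sqrt R})$.
* On $\Omega_i\setminus\Omega_{i+1}$ we have $\psi_i\ge1/(2\sqrt R)$. If $|t_{i+1}|\ge9\delta_{i+2}$, use the second entry. Otherwise $R^{i+1}|v|\ge R^{-1/2}$, and (11) applies to the first.

Suppose that $V_\rho\ge\kappa_i$ outside $\Omega_i$. Lemma 1(a) gives $V_\rho\ge\kappa_i\psi_i/3$ on $\Omega_i$, so $V_\rho\ge\kappa_i/(6\sqrt R)$ outside $\Omega_{i+1}$. By induction,

$$V_\rho\ge\kappa_n:=\kappa_1(6\sqrt R)^{1-n}\qquad\text{outside }\Omega_n.$$

*Step 3: stability.* Put $k=\lceil\log_2(1/\rho)\rceil$ and $F=(8t_{n+2}/\rho)^k$. On $\Gamma$ we have $|t_{n+2}|\le\rho/16$, so $F$ satisfies both conditions of Lemma 2 at real points. On the $\rho$-neighbourhood of $\Omega_n$ we have $|v|\le2\ell_n$. There $|t_{n+2}|\le C\exp(2R^{3/2})$, and hence $|F|\le\rho^{-2k}$ for large $n$.

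Lemma 2 now gives $\omega(G,\sigma)\le\delta_{n+2}$ whenever $\Lambda\ge C_Rn^2(6\sqrt R)^n$, with $C_R$ independent of $n$. Choose the largest $n$ with $(7\sqrt R)^n\le\Lambda$. For small $\sigma$,

$$\omega(G,\sigma)\le\Lambda^{-s\ln R/\ln(7\sqrt R)}.$$

The exponent tends to $-2s$ as $R\to\infty$. The risk bound follows from (3). ∎

### 5.4. Proof of Theorem 3

Write $w_n=e^{-n^a}$ and $g_n=w_n\xi_n$. Almost surely $|\xi_n|\le C(n+1)$. Almost sure statements about (5) also hold under $\Pi_a$, and in this subsection constants may depend on $f\in\mathcal K$.

For $v\ne0$, the convex function $x\mapsto x|v|-x^a$ attains its minimum at $x(v)=(a/|v|)^{1/(1-a)}$. The minimum value is

$$b(v)=-(1-a)x(v)^a=-c_a|v|^{-\nu},\qquad \nu=\frac a{1-a}.$$

Moreover,

$$n|v|-n^a\le-(1-a)n^a\qquad\text{for }n\le x(v). \tag{12}$$

Let $f_x$ be the partial sum of (5) over $n\le x$, extended holomorphically. Define on $\mathcal O$

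$$\tilde f(\zeta)=f_{x(v)}(\zeta),\qquad \hat b=b+|b|^{1/2},\qquad L=\max\{\ln|r-\tilde f(\zeta)|,\ \hat b(v)\}.$$

For $v=0$ we set $\tilde f=f$ and $\hat b=-\infty$. Outside $\mathcal O$ we set $L=0$. By (12), $|\tilde f(\zeta)-f(\mathrm{Re}\,\zeta)|\le C|v|$. Hence the sets $\{L\le-\lambda\}$ shrink to $\Gamma$ as $\lambda\to\infty$, and

$$T_\rho\subset\{L\le\tfrac12\ln\rho\}\qquad\text{for small }\rho. \tag{13}$$

The randomness is used in the next lemma. The factor $1/2$ in its conclusion is what doubles the exponent.

**Lemma 3.** *Almost surely, for every small $v_0>0$ there is a psh function $\Psi(\zeta,r)$ on $\{v_0/2<v<2v_0\}$ such that, uniformly on this set,*

$$\Psi=\max\{\ln|r-\tilde f(\zeta)|,\ b(v)\}-\tfrac12b(v)+O(\ln(1/v_0)).$$

*Proof. Step 1: orthogonal polynomials.* The Hankel determinants $D_k=\det(g_{i+j})_{0\le i,j<k}$ are almost surely nonzero. As a polynomial in a single $\xi_n$, $D_k$ has at most $k$ roots. The probability that $\xi_n$ lies within $k^{-2}$ of one of them is $O(k^{-3})$. Only $n\le2k$ matter, so the Borel–Cantelli lemma gives

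$$|D_k^{-1}\,\partial D_k/\partial g_n|\le k^3/w_n\qquad\text{for all }n\text{ and all large }k. \tag{14}$$

Define a linear functional on polynomials in $q$ by $\mathcal L(q^n)=g_n$. Let $p_k(q)=\sum_{i\le k}p_{k,i}q^i$ be the monic polynomial of degree $k$ with $\mathcal L(q^ip_k)=0$ for $i<k$. Put

$$\gamma_k=\mathcal L(p_k^2)=\mathcal L(q^kp_k)=D_{k+1}/D_k.$$

By orthogonality, $\partial\gamma_k/\partial g_n$ is the coefficient of $q^n$ in $p_k^2$. By (14), this coefficient has modulus at most $Ck^3|\gamma_k|/w_n$. The case $n=2k$ gives $|\gamma_k|\ge ck^{-3}w_{2k}$.

The sequence $w_n$ is log-convex. For each $i$ we can therefore choose a radius $|q|$ at which $|q|^n/w_n$ is largest for $n=2i$. Cauchy's inequality on that circle gives $|p_{k,i}|\le k^C|\gamma_k/w_{2i}|^{1/2}$. Substitute this into $\gamma_k=\sum_ip_{k,i}g_{k+i}$ and use $w_{k+i}^2\le w_{2k}w_{2i}$. We obtain $|\gamma_k|\le k^Cw_{2k}$. Thus

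$$|\gamma_k|\ge k^{-C}w_{2k},\qquad |p_{k,i}|\le k^C(w_{2k}/w_{2i})^{1/2}. \tag{15}$$

*Step 2: Padé approximants.* The identities in this step are classical [Baker and Graves-Morris (1996)]. Let $g(q)=\sum g_nq^n$ and $A_k(q)=q^kp_k(1/q)$, and let $B_k$ be the part of $A_kg$ of degree less than $k$. Orthogonality means that $A_kg-B_k=\gamma_kq^{2k}+O(q^{2k+1})$. Comparing degrees gives

$$A_kB_{k+1}-A_{k+1}B_k=\gamma_kq^{2k}. \tag{16}$$

With $S_m=\sum_{n<m}g_nq^n$, we also have

$$B_k=\sum_{i\le k}p_{k,i}q^{k-i}S_{i+m}\qquad\text{for }0\le m\le k, \tag{17}$$

because the right side is the part of $A_kg$ of degree less than $k+m$.

*Step 3: estimates outside the unit circle.* Take $q=e^{i\zeta}$, so that $|q|=e^v$. Put $k=\lceil x(v_0/2)\rceil$, $m=\lfloor x(v)/2\rfloor$ and $b=b(v)$. The sequence $s_n=w_ne^{nv}$ is log-convex, with $s_n\ge e^b$ and $s_{2m}\le Ce^b$. Hence

$$|S_{2m}-S_{i+m}|\le k^C\max(s_{2m},s_{i+m})\le k^C(s_{2i}e^b)^{1/2}.$$

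By (15), $|p_{k,i}q^{k-i}|\le k^C(s_{2k}/s_{2i})^{1/2}$. Together with (17), this gives

$$|A_j|\le k^Cs_{2k}^{1/2}e^{-b/2},\qquad |A_jS_{2m}-B_j|\le k^Cs_{2k}^{1/2}e^{b/2},\qquad j=k,k+1.$$

Consider the $2\times2$ matrix with rows

$$s_{2k}^{-1/2}\big(e^{b/2}A_j,\ \ e^{-b/2}(A_jS_{2m}-B_j)\big),\qquad j=k,k+1.$$

Its entries are at most $k^C$ in modulus. By (15) and (16), its determinant is at least $k^{-C}$ in modulus. So the matrix and its inverse both have norm at most $k^C$.

The function $Y=r-\frac12-\sum\bar g_nq^{-n}$ is holomorphic for $v>0$, and $Y-S_{2m}=r-\tilde f+O(k^Ce^b)$. The matrix maps the vector $(Y-S_{2m},\,e^b)$ to the vector with entries $s_{2k}^{-1/2}e^{b/2}(A_jY-B_j)$. Therefore

$$\Psi=\max_{j=k,k+1}\ln|A_jY-B_j|-\tfrac12\ln s_{2k}$$

has the stated form. It is psh because $\ln s_{2k}$ is affine in $v$. ∎

Put $p=\frac1{2a}-1>0$, and let $H(x)=|x|^{-p}+|x|^{-p-1/10}$ for $x<0$, with $H(-\infty)=0$. This function is increasing and convex, and

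$$\frac{\lambda H''(-\lambda)}{H'(-\lambda)}=\frac1{2a}+\epsilon_1,\qquad \epsilon_1\asymp\lambda^{-1/10}\quad(\lambda\to\infty). \tag{18}$$

We will bound $V_\rho$ from below in terms of $H(L)$, using the following local barriers.

**Lemma 4.** *Almost surely there is $\lambda_0$ with the following property. For every $z_0$ with $-\infty<L(z_0)\le-\lambda_0$, there are an open set $U$ with $z_0\in U\Subset\mathcal O$ and a psh function $\psi$ near $\bar U$, finite at $z_0$, such that $2/3\le L/L(z_0)\le3/2$ on $\bar U$ and*

$$H(L)-\psi\ \ge\ H(L(z_0))-\psi(z_0)+H'(L(z_0))\qquad\text{on }\partial U. \tag{19}$$

*Proof. Case 1: $L(z_0)=\hat b(v_0)$, where $v_0=v(z_0)$.* By conjugation symmetry we may take $v_0>0$. Put

$$\lambda=-b(v_0),\qquad J=H'(-\lambda),\qquad \delta=\lambda^{-1/8},\qquad t=v/v_0-1,$$

$$U=\{|t|<\delta,\ \ln|r-f_{x(v_0)}(\zeta)|<-\lambda+2\nu\delta\lambda\}.$$

Then $z_0\in U$. We have $b(v)\le x(v_0)v-x(v_0)^a=-\lambda+\nu\lambda t$. By convexity of $n\mapsto nv-n^a$, it follows that $|\tilde f-f_{x(v_0)}|\le\lambda^Ce^{-\lambda+\nu\delta\lambda}$ for $|t|\le\delta$. Hence $\beta:=L-b(v)$ satisfies $0\le\beta\le4\nu\delta\lambda$ on $\bar U$. At each point of $\partial U$, either $|t|=\delta$ or $\beta\ge\nu\delta\lambda/2$.

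On $\bar U$,

$$b(v)+\lambda=\nu\lambda t-\tfrac12\nu(\nu+1)\lambda t^2+O(\delta^3\lambda).$$

Expand $H$ at $-\lambda$, using (18) and $\nu/a=\nu+1$. This gives

$$\frac{H(L)-H(-\lambda)}J=\nu\lambda t+\beta-\tfrac14\nu(\nu+1)\lambda t^2+\tfrac12\epsilon_1\nu^2\lambda t^2+O(\delta\beta+\delta^3\lambda).$$

Lemma 3 gives $\Psi=\beta+\frac12b(v)+O(\sqrt\lambda)$. So the psh function $\Psi_0=\Psi+\frac12\lambda-\frac12\nu\lambda t$ satisfies

$$\Psi_0=\beta-\tfrac14\nu(\nu+1)\lambda t^2+O(\delta^3\lambda).$$

Let $\epsilon_2=\lambda^{-1/9}$, so that $\delta\ll\epsilon_2\ll\epsilon_1$, and put $\psi=H(-\lambda)+J\{\nu\lambda t+(1-\epsilon_2)\Psi_0\}$. Then

$$\frac{H(L)-\psi}J=(\tfrac12\nu^2+o(1))\,\epsilon_1\lambda t^2+(1+o(1))\,\epsilon_2\beta+O(\lambda^{5/8}).$$

At $z_0$ we have $t=0$ and $\beta=\sqrt\lambda$, so the right side is $O(\lambda^{5/8})$. On $\partial U$ it is at least $c\lambda^{13/20}$. Since $13/20>5/8$ and $H'(L(z_0))\sim J$, this proves (19).

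*Case 2: $L(z_0)>\hat b(v(z_0))$.* Put $\lambda=-L(z_0)$, $J=H'(-\lambda)$ and $\Delta=\lambda^{2/3}$. Let $v_-<v_1<v_+$ be the positive numbers at which $\hat b$ equals $-\lambda-\Delta$, $-\lambda$ and $-\lambda+\Delta$. Let $x_1=x(v_1)$.

Since $v_\pm/v_1=1+O(\lambda^{-1/3})$, Taylor's formula gives $n|v|-n^a\le b(v)+C\lambda^{1/3}$ whenever $v_-\le|v|\le v_+$ and $n$ lies between $x_1$ and $x(v)$. For $|v|<v_-$, bound the terms with $x_1<n\le x(v_-)$ by their values at $v_-$, and bound the later terms by (12). As $\hat b-b\sim\sqrt\lambda$ on $[v_-,v_+]$, we obtain

$$|\tilde f-f_{x_1}|=o(1)\max\{e^{\hat b(v)},e^{-\lambda-\Delta}\}\qquad\text{for }|v|\le v_+. \tag{20}$$

Set

$$L_1=\max\{\ln|r-f_{x_1}|,\ \hat b(v)\},\qquad U=\{|L_1+\lambda|<\Delta\},\qquad \psi=H(-\lambda)+J(\ln|r-f_{x_1}|+\lambda).$$

By (20), $L=L_1+o(1)$ on $\bar U$, and $\ln|r-f_{x_1}|=-\lambda+o(1)$ at $z_0$. Thus $z_0\in U$ and $H(L)-\psi=o(J)$ at $z_0$. On $\partial U$, (18) gives $H(L)-\psi\ge cJ\Delta^2/\lambda=cJ\lambda^{1/3}$. This proves (19). ∎

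*Proof of Theorem 3.* Let $\rho=e^{-E}$ with $E$ large. By (13) and Lemma 1(b), there is $c_0>0$, independent of $E$, such that $V_\rho\ge c_0H(-\lambda_0/2)$ on $\{L>-\lambda_0\}$. Define

$$\Phi=c_0\{H(\min(L,-\lambda_0/2))-H(-E/4)\},\qquad m_*=\inf_{\mathbb B}(V_\rho-\Phi).$$

The function $\Phi$ is bounded, so $m_*$ is finite. We have $V_\rho\ge\Phi$ where $L>-\lambda_0$. The same holds where $L<-E/4$, since $\Phi\le0$ there.

At any other point $z_0$, take $U$ and $\psi$ from Lemma 4. By (13), $U$ does not meet $T_\rho$. By (19),

$$V_\rho\ge m_*+\Phi\ge m_*+\Phi(z_0)+c_0\{\psi-\psi(z_0)+H'(-E/4)\}\qquad\text{on }\partial U.$$

Lemma 1(a) then gives $V_\rho(z_0)-\Phi(z_0)\ge m_*+c_0H'(-E/4)$. So the infimum $m_*$ cannot be approached along such points, and therefore $m_*\ge0$.

It follows that $V_\rho\ge\kappa:=cE^{-p}$ on $\{L\ge-E/8\}$. The $\rho$-neighbourhood of $\{V_\rho<\kappa\}$ thus lies in $\mathcal O\cap\{|v|\le CE^{1-1/a}\}$.

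Put $x=(3E)^{1/a}$ and $F=8(r-f_x(\zeta))/\rho$. On that neighbourhood $x|v|\le CE$, so $|F|\le\rho^{-M}$ with $M$ independent of $E$. Since $\|f-f_x\|_\infty\le E^Ce^{-3E}$, the conditions of Lemma 2 at real points hold too. Hence

$$\omega(G,\sigma)\le e^{-E}\qquad\text{whenever}\qquad \Lambda\ge CE^{1+p}=CE^{1/(2a)}.$$

This is the first assertion. The second follows from (3), because $2a<1$. ∎

### 5.5. Proofs of Theorems 4 and 5

We need a version of the dimension count that holds on average.

**Lemma 5.** *Let $Z$ be standard Gaussian in $\mathbb R^n$, and let $\Theta:\mathbb R^n\to\mathbb R^{n-1}$ be a polynomial map of degree at most $D$, where $D\ge1$. For every Borel map $\phi:\mathbb R^{n-1}\to\mathbb R^n$ and every $t>0$,*

$$\mathbb P\{|Z-\phi(\Theta(Z))|<t\}\le Cn^3Dt,$$

*where $C$ is an absolute constant.*

*Proof.* By approximation in probability, we may assume that $\phi$ is smooth and compactly supported. Cramer's rule provides a nonzero polynomial vector field $W$, of degree at most $nD$, with $(W\cdot\nabla)\Theta=0$. For $\delta>0$ put

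$$e=\frac W{\sqrt{|W|^2+\delta}},\qquad X=z-\phi(\Theta(z)),\qquad Q=\frac{e\cdot X}{\sqrt{t^2+|X|^2}},\qquad \Sigma=\sum_{i,j}|\partial_ie_j|.$$

Then $|Q|\le1$ and $(e\cdot\nabla)X=e$. Consequently

$$e\cdot\nabla Q\ge\frac{t^2|e|^2}{(t^2+|X|^2)^{3/2}}-\Sigma.$$

Gaussian integration by parts gives

$$\mathbb E[e\cdot\nabla Q]=\mathbb E[Q\,(e\cdot Z-\mathrm{div}\,e)]\le\sqrt n+\mathbb E\Sigma.$$

On any line, $e_j$ is bounded by $1$ in modulus and has $O(nD)$ intervals of monotonicity. So $\mathbb E\Sigma\le Cn^3D$. Combining these bounds,

$$\mathbb E\big[|e|^2\mathbf 1\{|X|<t\}\big]\le Cn^3Dt.$$

Let $\delta\to0$. Then $|e|\to1$ almost everywhere, which proves the lemma. ∎

Let $n=1+(N+1)(N+2)/2$, and let $\tilde G\in\mathcal K$ be any Borel function of the moments of order at most $N$. In (5), put $Z=(\mathrm{Re}\,\xi_1,\dots,\mathrm{Re}\,\xi_n)$ and condition on the other variables. By (7), the $n-1$ moments are polynomials in $Z$ of degree at most $N+2$.

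On the event $f\in\mathcal K$, the Fourier coefficients of $f_{\tilde G}$ estimate $Z$ with error at most $\sqrt n\,e^{n^a}d(\tilde G,G)/h$, by (2). Lemma 5 therefore gives, for large $N$ and uniformly in $\tilde G$,

$$\Pi_a\{d(\tilde G,G)\le e^{-2n^a}\}\le N^Ce^{-n^a}. \tag{21}$$

*Proof of Theorem 4.* Replacing the estimator by a nearest point of $\mathcal K$ at most doubles its error. Choose $N$ as in (8), and replace the observations with $k+l>N$ by pure noise. This changes their law by at most $\sigma$ in total variation. Given the noise, the estimator is now a function of the moments of order at most $N$. Apply (21), noting that $n^a\asymp\Lambda^{2a}$. ∎

*Proof of Theorem 5.* The upper bounds follow from (6) and Theorems 2 and 3. The pairs constructed in Section 5.2 give the lower bounds in (i).

For (ii), the map from $\mathcal K$ to the moments of order at most $N$ is continuous on a compact metric space, so it has a Borel right inverse $\tilde G$ on its image. Then $\mathcal U_N(G)\ge d(\tilde G,G)$. The right side of (21) is summable in $N$, and the Borel–Cantelli lemma completes the proof. ∎
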